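# Optimal distributed stabilization of closed subspaces and weighted average consensus in infinite networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which closed linear subspaces of an $\ell^2$ state space can be made exponentially input-to-state stable by fully actuated agents that communicate with bounded gains, and how fast. The communication graph is any connected, undirected, locally finite graph. Protocols may be nonlinear and time-varying and may have Hilbert-space-valued memory. For a fixed overshoot, the best time constant equals, up to constant factors, one geometric quantity: the scale on which slow spatial modulations of the subspace stay close to it. A linear time-invariant protocol attains this order, with finite-dimensional local memory if the subspace is finite-dimensional. For weighted average consensus, the quantity is equivalent to a concentration length of the weights. Infinitely many agents can therefore reach their weighted average exponentially fast, in the above robust mean-square sense, if and only if the weights have an exponential moment. We also treat graphs of subexponential growth and distributed estimation. For our protocol, we bound the error between an open network and its infinite approximation uniformly in time.

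## I. Introduction

A very large network whose size is unknown or changing is conveniently replaced by an infinite one. Estimates for the infinite model cannot depend on the number of agents, so they show which control tasks scale. Many such tasks ask the state to approach a set. Examples are agreement, a global balance constraint, and consistency of estimates with measurements.

Building on [2], Noroozi, Mironchenko, Kawan and Zamani [1] proved a small-gain theorem for exponential input-to-state stability (eISS) of infinite networks with respect to closed sets. Their sets are products of local sets, and their condition is sufficient only. They treat weighted average consensus by changing coordinates so that the consensus set becomes a product. This leaves the design question open: *which sets that couple the agents can be made eISS by local communication, and at what rate?*

For consensus on finite graphs, optimal memoryless rules are found by semidefinite programming [3], [4]. Memory accelerates a given rule [5], and worst-case optimal rates are known for a given spectral interval [6]. Lifted Markov chains mix in a time governed by conductance or diameter [7], [8]. Olesker-Taylor and Zanetti [9] obtain a spectral gap of order $\varepsilon/\mathrm{diam}^2$ after perturbing the weights by $\varepsilon$. Such guarantees are void when the diameter is infinite and no diffusive rule has a spectral gap. For more general subspaces, memoryless projection rules are studied in [10], and matrix-weighted and sheaf Laplacians in [11], [12]. These rules apply to subspaces cut out by local equations.

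We answer the design question for all closed linear subspaces in the $\ell^2$ setting. We associate with a subspace $\mathcal A$ its *modulation length* $\Lambda(\mathcal A)\in[1,\infty]$. With communication gains normalized to one, the best time constant $\tau^*\ge1$ at overshoot $M\geq2$ satisfies
$$\frac{\Lambda(\mathcal A)}{4M^2}\le\tau^*\le48\,\Lambda(\mathcal A).$$
No assumption is made on the size, maximal degree or growth of the graph. The lower bound covers nonlinear and time-varying protocols, so these gain at most a constant factor over linear ones. Our protocol runs locally, but its design uses knowledge of the whole network.

Several ideas in the proofs have precedents. Scalar link weights are dual to Euclidean embeddings of the graph [4]. Turning the dual of a lower bound into an algorithm is the principle behind the quantum adversary bound [13]. Slowly varying multipliers detect locality in the Combes–Thomas method [14] and in coarse geometry [15], [16]. Our dynamics is of heavy-ball type [17], and we analyze it with a cross term as in [18].

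Section II describes networks and protocols, and Section III defines stabilization. Section IV introduces the modulation length and derives link weights from it. Section V contains the main theorem, Section VI its applications, and Section VII the conclusions. Auxiliary results are proved in the Appendix.

## II. Preliminaries

### A. Notation

Hilbert spaces are real. Their norms are written $|\cdot|$, and operator norms $\|\cdot\|$. Direct sums and powers $H^k$ carry the Hilbert norm. Superscripts label the components of a tuple, and operators act on tuples componentwise. We write $|x|_{\mathcal A}$ for the distance from $x$ to $\mathcal A$, or to $\mathcal A^k$ if $x$ is a $k$-tuple. For a positive semidefinite operator $C\succeq0$, put $C[a]:=\langle a,Ca\rangle$.

### B. Networks and local protocols

Let $G=(\mathcal V,\mathcal E)$ be a connected, undirected, locally finite graph, finite or infinite, with graph distance $d$. Agent $i$ has a fully actuated state $x_i\in\mathbb R^{n_i}$. Put $X:=\bigoplus_i\mathbb R^{n_i}$, and let $P_i$ be the projection onto the $i$th summand. Throughout, $\mathcal A\subset X$ is a closed linear subspace and $\Pi$ is the orthogonal projection onto it.

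In a protocol, each agent owns finitely many *registers*. One of them is $x_i$, and the others are its memory. Register $\mu$ has an owner $o(\mu)$ and takes values in a Hilbert space $Z_\mu$. Put $Z:=\bigoplus_\mu Z_\mu$, and let $\pi:Z\to X$ discard the memory. The closed loop is
$$\dot z=f(t,z)+w,\tag{1}$$
where the disturbance $w:\mathbb R_+\to Z$ is strongly measurable and essentially bounded.

**Definition II.1.** System (1) is a *local protocol* if $f$ is continuous, globally Lipschitz in $z$ uniformly in $t$, and there is a nonnegative matrix $\Gamma=(\gamma_{\mu\nu})$ with the following properties.

1. $\gamma_{\mu\nu}=0$ unless $o(\mu)$ and $o(\nu)$ are adjacent.
2. If $z$ and $z'$ agree on all registers of $o(\mu)$, then
$$|f_\mu(t,z)-f_\mu(t,z')|\le\sum_\nu\gamma_{\mu\nu}|z_\nu-z'_\nu|.\tag{2}$$
3. The gain operator satisfies $\|\Gamma\|_{\ell^2\to\ell^2}\le1$.

The last condition fixes the unit of time. Gains within one agent are not normalized.

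## III. Exponential input-to-state stabilization

**Definition III.1.** Let $M,\tau\ge1$. A local protocol *stabilizes $\mathcal A$ with constants $(M,\tau)$* if there is an $M$-Lipschitz map $\Psi:\mathcal A\to Z$ such that

1. $\pi\Psi(a)=a$ and $f(t,\Psi(a))=0$ for all $a\in\mathcal A$ and $t\geq0$;
2. with $\hat{\mathcal A}:=\Psi(\mathcal A)$, all solutions of (1) satisfy
$$|z(t)|_{\hat{\mathcal A}}\le Me^{-t/\tau}|z(0)|_{\hat{\mathcal A}}+M\tau|w|_\infty,\qquad t\ge0.\tag{3}$$

We call $\mathcal A$ *stabilizable* if such a protocol exists.

Thus each point of $\mathcal A$ is a rest point for suitable memory contents, and the closed loop is eISS with respect to these rest points. The bound on $\Psi$ compares the scale of the memory with that of the physical state.

We obtain (3) from the following lemma, proved in Appendix A.

**Lemma III.2.** Let $D$ be a bounded operator between Hilbert spaces with $|Dp|\ge\kappa|p|_{\ker D}$ for some $\kappa>0$. Then the system
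$$\dot p=D^*q+w',\qquad\dot q=-Dp-\kappa q+w''\tag{4}$$
satisfies (3) with $z=(p,q)$, $w=(w',w'')$, $\hat{\mathcal A}=\ker D\times\{0\}$, $M=\sqrt3$ and $\tau=6/\kappa$.

## IV. The modulation length and its properties

### A. Slow modulations

Let $K\geq1$. A *$K$-slow modulation* is a family $W=(W_i)_{i\in\mathcal V}$ of real $k\times m$ matrices, taking finitely many distinct values, such that
$$|(W_i-W_j)\xi|\le K^{-1}|W_i\xi|\tag{5}$$
for all $\xi\in\mathbb R^m$ and all ordered pairs of adjacent agents. The sizes $k,m$ are arbitrary. By expansion in an orthonormal basis, (5) also holds for $\xi\in H^m$, where $H$ is any Hilbert space.

For $a\in X^m$, define $Wa\in X^k$ by
$$(Wa)^r_i:=\sum_{n=1}^mW_i^{rn}a^n_i.$$
On $Z^m$, the modulation acts in the same way, through $W_{o(\mu)}$ on register $\mu$.

**Definition IV.1.** The *modulation length* $\Lambda(\mathcal A)$ is the infimum of all $K\ge1$ such that
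$$|Wa|_{\mathcal A}\le\tfrac12|Wa|\tag{6}$$
for all $K$-slow modulations $W$ and all $a\in\mathcal A^m$. Here $\inf\emptyset=\infty$.

Inequality (6) holds for every $K>\Lambda(\mathcal A)$. Near each agent, the components of $Wa$ resemble elements of $\mathcal A$. The definition asks that they also be globally close to $\mathcal A$. If $\mathcal A$ is a product of local subspaces, then $Wa\in\mathcal A^k$, so $\Lambda(\mathcal A)=1$.

### B. Link weights

Suppose that each agent $i$ holds a guess $g_i\in\mathcal A$ of the entire target state. The guesses determine the point
$$\bar g:=\Pi\sum_iP_ig_i\in\mathcal A.$$
The next lemma is the main step. It provides weights for which disagreement between neighbors controls the deviation from $\bar g$. This includes the deviation of the memory needed to measure the disagreement.

**Lemma IV.2.** Let $L:=4\Lambda(\mathcal A)<\infty$. There are operators $C_e\succeq0$ on $\mathcal A$, $e\in\mathcal E$, with $\sum_eC_e\preceq\frac12I$, such that every finitely supported $g:\mathcal V\to\mathcal A$ satisfies
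$$\sum_i|P_i(g_i-\bar g)|^2+\sum_{e=\{i,j\}}\big(C_e[g_i-\bar g]+C_e[g_j-\bar g]\big)\le L^2\sum_{e=\{i,j\}}C_e[g_i-g_j].\tag{7}$$

*Proof. Step 1: separation.* Let $\mathcal C$ be the set of families $C=(C_e)$ with $C_e\succeq0$ and $\sum_eC_e\preceq\frac12I$. It is convex, and compact in the product of the weak operator topologies.

Let $\Phi_g(C)$ be the right side of (7) minus the left side. This function is finite and affine on $\mathcal C$. It is upper semicontinuous, because the right side is a finite sum and the left side is a sum of nonnegative continuous functions.

Suppose that the lemma fails. By compactness, there are $g^1,\dots,g^N$ such that the set
$$\{y\in\mathbb R^N:\ \text{for some }C\in\mathcal C,\ y_r\le\Phi_{g^r}(C)\text{ for all }r\}$$
does not contain $0$. This set is closed, convex and downward closed. Hence a functional with nonnegative coefficients strictly separates it from $0$. Since $\Phi_g$ is quadratic in $g$, we can absorb the coefficients into the $g^r$ and obtain
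$$\sum_{r=1}^N\Phi_{g^r}(C)<0\quad\text{for all }C\in\mathcal C.\tag{8}$$

*Step 2: finite-dimensional duality.* Let $a=(a^1,\dots,a^m)$ be an orthonormal basis of the span $\mathcal A_0$ of all $g_i^r$ and $\bar g^r$. Use it to identify $\mathcal A_0$ with $\mathbb R^m$. Let $F_i$ be the $m\times N$ matrix with columns $g_i^r-\bar g^r$. Put
$$x^r:=\sum_iP_ig_i^r,\qquad v:=\sum_r|x^r-\Pi x^r|^2,$$
and, for $e=\{i,j\}$,
$$Q_e:=L^2(F_i-F_j)(F_i-F_j)^\top-F_iF_i^\top-F_jF_j^\top.$$
Let $\mathcal E_0$ be the finite set of edges that meet the support of some $g^r$. Restricting (8) to weights on $\mathcal A_0$ and edges in $\mathcal E_0$ gives
$$\max\Big\{\sum_{e\in\mathcal E_0}\operatorname{tr}(C_eQ_e):\ C_e\succeq0,\ \sum_{e\in\mathcal E_0}C_e\preceq\tfrac12I\Big\}<v.$$
This semidefinite program is strictly feasible. Strong duality yields a matrix $\rho\succeq0$ with
$$\operatorname{tr}\rho<v,\qquad Q_e\preceq2\rho\quad(e\in\mathcal E_0).\tag{9}$$
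On all other edges $F_i=F_j$, so $Q_e\preceq0\preceq2\rho$ there as well.

*Step 3: a modulation violating (6).* Define $W_i:=[\,F_i\ \ \rho^{1/2}\,]^\top$. This family takes finitely many values. For adjacent $i,j$, put $\delta:=|(W_i-W_j)\xi|$. The inequality $Q_e\preceq2\rho$ reads
$$L^2\delta^2\le|W_i\xi|^2+|W_j\xi|^2.$$
Hence $L\delta\le2|W_i\xi|+\delta$. So $W$ is $K$-slow with $K=(L-1)/2>\Lambda(\mathcal A)$.

The first $N$ components of $Wa$ are the vectors $x^r-\Pi x^r$, which are orthogonal to $\mathcal A$. The remaining ones are the columns of $\rho^{1/2}$, which lie in $\mathcal A$. Therefore
$$|Wa|_{\mathcal A}^2=v,\qquad|Wa|^2=v+\operatorname{tr}\rho<2v.$$
This contradicts (6). ∎

## V. Stabilization theorem

**Theorem V.1.** Let $G$ be connected, undirected and locally finite, and let $\mathcal A\subset X$ be a closed linear subspace. Then $\mathcal A$ is stabilizable if and only if $\Lambda(\mathcal A)<\infty$. More precisely:

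**(a)** If $\Lambda(\mathcal A)<\infty$, then a linear time-invariant local protocol $\dot z=Az+w$ with $\|A\|\le2$ stabilizes $\mathcal A$ with constants $(2,48\Lambda(\mathcal A))$. The registers of agent $i$ have total dimension at most $2n_i+3\deg(i)\dim\mathcal A$.

**(b)** If any local protocol stabilizes $\mathcal A$ with constants $(M,\tau)$, then $\Lambda(\mathcal A)\le4M^2\tau$.

*Proof of (a).* Take $L$ and $(C_e)$ from Lemma IV.2. Give agent $i$ a register $p_{i,e}\in\mathcal A$ for each incident edge $e$, and put $p_i:=(x_i,(p_{i,e})_{e\ni i})$. For $a\in\mathcal A$, define
$$J_ia:=\big(P_ia,(C_e^{1/2}a)_{e\ni i}\big),\qquad Ja:=(J_ia)_{i\in\mathcal V}.$$
Then $|a|\le|Ja|\le\sqrt2|a|$, so $J\mathcal A$ is closed.

Let $R_i$ be the orthogonal projection onto the closure of the range of $J_i$, and let $R:=\bigoplus_iR_i$. Orient the edges, and for $e=(i,j)$ put $(\nabla p)_e:=p_{i,e}-p_{j,e}$. Then $\|\nabla\|\le\sqrt2$.

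For $p=(J_ig_i)_i$, inequality (7) says that $|p-J\bar g|\le L|\nabla p|$. Such vectors are dense in the range of $R$. Hence
$$|Rp|_{J\mathcal A}\le L|\nabla Rp|\quad\text{for all }p.$$
Define $Dp:=((I-R)p,\nabla p)$. Then $\|D\|\le\sqrt3$ and $DJ=0$. Since $L\ge4$,
$$|p|_{J\mathcal A}\le(1+\sqrt2L)|(I-R)p|+L|\nabla p|\le2L|Dp|.\tag{10}$$
Thus $\ker D=J\mathcal A$, and Lemma III.2 applies with $\kappa=1/(8\Lambda(\mathcal A))$.

We take (4) as the protocol, with $\Psi(a):=(Ja,0)$. Agent $i$ owns the component $q_i$ of $q$ corresponding to $(I-R_i)p_i$, and the components $q_e$ for the edges $e=(i,j)$. The only dependencies between different agents are those of $\dot q_e$ on $p_{j,e}$ and of $\dot p_{j,e}$ on $q_e$. So $\Gamma$ has at most one nonzero entry in each row and column, and these entries equal one. The protocol is therefore local. Finally, $\|A\|\le\sqrt3+\kappa\le2$, and the dimension bound follows by counting registers.

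*Proof of (b).* Put $K:=4M^2\tau$. Let $W$ be $K$-slow and $a\in\mathcal A^m$. We show that $Wa$ lifts to states that are nearly at rest.

Let $\mathcal A_0$ be the span of $a^1,\dots,a^m$. A Lipschitz map from a finite-dimensional space into a Hilbert space is Fréchet differentiable almost everywhere [19, Ch. 6]. Choose a point $a_0\in\mathcal A_0$ at which $\Psi|_{\mathcal A_0}$ has a derivative $\Psi'$. Put
$$z_0:=\Psi(a_0),\qquad\hat a:=\Psi'a\in Z^m,\qquad z:=W\hat a\in Z^k.$$
Since $\pi\Psi'$ is the identity, $\pi z=Wa$.

Let $h_i^r:=\sum_nW_i^{rn}\hat a^n\in Z$. There are only finitely many such vectors, and all lie in the range of $\Psi'$. As $f$ is Lipschitz and vanishes on $\hat{\mathcal A}$,
$$\sup_t|f(t,z_0+\varepsilon h_i^r)|=o(\varepsilon)\quad\text{as }\varepsilon\downarrow0.$$
The vectors $z^r$ and $h_i^r$ agree on the registers of agent $i$. So (2) gives
$$\sup_t|f(t,z_0+\varepsilon z^r)|\le\varepsilon|b^r|+o(\varepsilon),\qquad b_\mu^r:=\sum_\nu\gamma_{\mu\nu}\big|\big((W_{o(\nu)}-W_{o(\mu)})\hat a_\nu\big)^r\big|.$$
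By Minkowski's inequality and (5),
$$\Big(\sum_r(b_\mu^r)^2\Big)^{1/2}\le K^{-1}\sum_\nu\gamma_{\mu\nu}|z_\nu|.$$
Since $\|\Gamma\|\le1$, we obtain $|b|\le|z|/K$.

The constant function $z_0+\varepsilon z^r$ solves (1) for $w(t)=-f(t,z_0+\varepsilon z^r)$. Letting $t\to\infty$ in (3) yields
$$|z_0+\varepsilon z^r|_{\hat{\mathcal A}}\le\varepsilon M\tau|b^r|+o(\varepsilon).$$
Hence there is $c\in\mathcal A^k$, depending on $\varepsilon$, such that the residuals
$$\zeta^r:=z^r-\varepsilon^{-1}\big(\Psi(a_0+\varepsilon c^r)-\Psi(a_0)\big)$$
satisfy
$$|\zeta|\le\frac{|z|}{4M}+o(1).\tag{11}$$
We have $\pi\zeta=Wa-c$, and $\Psi$ is $M$-Lipschitz. Therefore
$$|z|\le M|c|+|\zeta|\le M|Wa|+2M|\zeta|.$$
Inserting this into (11) gives $|\zeta|\le\frac12|Wa|+o(1)$. Since $|Wa|_{\mathcal A}\le|Wa-c|\le|\zeta|$, inequality (6) follows. ∎

**Remark V.2.** On a finite network, (7) is a linear matrix inequality in $(C_e)$. It is feasible for $L=4\Lambda(\mathcal A)$. If it is feasible for some $L\ge4$, the construction above gives constants $(2,12L)$, so $\Lambda(\mathcal A)\le192L$. Bisection on $L$ thus finds a protocol within a constant factor of the best one.

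The theorem also shows that a subspace and its orthogonal complement are equally hard to stabilize. The proof is in Appendix B.

**Corollary V.3.** Every closed subspace satisfies $\Lambda(\mathcal A^\perp)\le96\Lambda(\mathcal A)$.

## VI. Applications

### A. Dynamic average consensus

Let $\alpha_i>0$ with $\sum_i\alpha_i=1$. Agent $i$ has a scalar value $y_i$, and we use the norm $|y|_\alpha^2:=\sum_i\alpha_iy_i^2$. In the coordinates $x_i=\sqrt{\alpha_i}\,y_i$, the consensus set is the line $\mathcal A_\alpha:=\mathbb R\sqrt\alpha$.

Define the *concentration length* $\lambda(\alpha)$ as the infimum of all $\lambda\ge1$ such that
$$\sum_{i,j}\alpha_i\alpha_j\,e^{|F_i-F_j|/\lambda}\le2\tag{12}$$
for all $k$ and all 1-Lipschitz maps $F:\mathcal V\to\mathbb R^k$. The next lemma is proved in Appendix C.

**Lemma VI.1.** We have $\lambda(\alpha)/20\le\Lambda(\mathcal A_\alpha)\le68\lambda(\alpha)$.

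**Theorem VI.2.** Fix an agent $i_0$. The consensus set $\mathcal A_\alpha$ is stabilizable if and only if
$$\sum_i\alpha_ie^{\eta d(i_0,i)}<\infty\quad\text{for some }\eta>0.\tag{13}$$
Every local protocol that stabilizes it with constants $(M,\tau)$ has $\tau\ge\lambda(\alpha)/(80M^2)$.

If (13) holds, there is a linear local protocol with at most $2+3\deg(i)$ scalar states at agent $i$, and with $\tau\le3264\lambda(\alpha)$, that has the following tracking property. Let the reference signal $s:\mathbb R_+\to\ell^2(\alpha)$ be continuously differentiable, and put $s_a:=\sum_i\alpha_is_i$. When agent $i$ is supplied with $s_i(0)$ and $\dot s_i$,
$$|y(t)-s_a(t)\mathbf 1|_\alpha\le4e^{-t/\tau}|s(0)|_\alpha+4\tau\sup_{[0,t]}|\dot s|_\alpha.\tag{14}$$

*Proof.* If $\lambda(\alpha)<\infty$, take $F=d(i_0,\cdot)$ in (12) and keep the terms with $j=i_0$. This gives (13). Conversely, $|F_i-F_j|\le d(i_0,i)+d(i_0,j)$, so (13) and dominated convergence give $\lambda(\alpha)<\infty$. All claims except (14) now follow from Theorem V.1 and Lemma VI.1.

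For (14), let $\psi:=J\sqrt\alpha$ and $\beta:=|\psi|^2\in[1,2]$. Set $x_i(0)=\beta\sqrt{\alpha_i}s_i(0)$, start the memory at zero, and add $\beta\sqrt{\alpha_i}\dot s_i$ to $\dot x_i$. Since $D\psi=0$, we have $\langle\psi,p(t)\rangle=\beta s_a(t)$. Thus the projection of $z(t)$ onto $\hat{\mathcal A}$ is $s_a(t)(\psi,0)$, and (3) gives (14). ∎

A spectral gap implies exponential concentration [20]. The converse fails in general, although it holds under convexity assumptions [21]. Theorem VI.2 shows that with memory, concentration of Euclidean-valued maps determines the optimal rate. By Corollary V.3, it also determines the optimal rate for enforcing the balance constraint $\sum_i\alpha_iy_i=0$.

**Remark VI.3 (Diffusive coupling).** Consider $\alpha_i\dot y_i=\sum_jc_{ij}(y_j-y_i)$ with symmetric $c_{ij}\ge0$. The coupling in [1] has $c_{ij}\le\sigma\alpha_i\alpha_j$. The Rayleigh quotient of the indicator of agent $i$ is then at most $\sigma\sum_{j\sim i}\alpha_j$, which tends to zero on every infinite locally finite graph. So that coupling alone never has a spectral gap.

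Other coefficients need not help. On the ray $\mathbb N$, take $\alpha_i$ proportional to $2^{-i}$ for even $i$ and to $4^{-i}$ for odd $i$. Bounded rates $c_{ij}/\alpha_i$ force $c_{i,i+1}=O(4^{-i})$, and indicators of even agents again rule out a gap. Nevertheless, (13) holds.

**Remark VI.4 (Nonlinear agents).** Assume (13), and let all agents have the same $L_\varphi$-Lipschitz drift $\varphi(y_i)$. Multiply the protocol by a gain $\sigma$. Let each register $p_\mu$ with $\psi_\mu\ne0$ carry the drift $\psi_\mu\varphi(p_\mu/\psi_\mu)$; for $x_i$ this is the agent's own drift. The total drift is $L_\varphi$-Lipschitz and maps $\hat{\mathcal A}$ into itself. Its component orthogonal to $\hat{\mathcal A}$ therefore has norm at most $L_\varphi|z|_{\hat{\mathcal A}}$. By variation of constants and Gronwall's inequality, the agents synchronize exponentially whenever $\sigma>\sqrt3\,\tau L_\varphi$.

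### B. Graphs of subexponential growth

Write $\Pi_{ij}:=P_i\Pi P_j$. The following bounds are proved in Appendix D.

**Lemma VI.5.**

1. If $\Lambda(\mathcal A)<\infty$, then $\|\Pi_{ij}\|\le2e^{-d(i,j)/(4\Lambda(\mathcal A))}$.
2. If $K\geq1$ and $\sup_i\sum_j\|\Pi_{ij}\|(e^{d(i,j)/K}-1)\le\frac12$, then $\Lambda(\mathcal A)\le K$.

**Corollary VI.6.** Suppose that balls of radius $n$ contain $e^{o(n)}$ agents, uniformly in the center. Then $\mathcal A$ is stabilizable if and only if $\|\Pi_{ij}\|\le Ce^{-\eta d(i,j)}$ for some $C,\eta>0$. In particular, a shift-invariant closed subspace on an integer lattice is stabilizable if and only if the Fourier symbol of $\Pi$ agrees almost everywhere with a real-analytic function.

*Proof.* Necessity is item 1. Under the growth and decay assumptions, the supremum in item 2 tends to zero as $K\to\infty$. On a torus, real analyticity is equivalent to exponential decay of the Fourier coefficients. ∎

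**Remark VI.7 (Infinite-dimensional memory can be necessary).** On $\mathbb Z$, let $\mathcal A$ be the graph of the operator $(Ts)_i=\sum_{n\ge0}s_{i-n}/n!$. It is stabilizable by Corollary VI.6. Suppose that some stabilizing protocol has a linear $\Psi$ and finite-dimensional registers at agents $0$ and $1$.

Among signals $s$ supported on $i\le0$, those for which $\Psi(s,Ts)$ vanishes at both agents form a subspace of finite codimension. For such $s$, set all registers of $\Psi(s,Ts)$ at $i\le0$ to zero. The result is a rest point by locality, so it lies in $\hat{\mathcal A}$ by (3). Its $s$-component vanishes, and hence $(Ts)_i=0$ for $i\ge1$. The Hankel operator of $T$ would thus have finite rank. This contradicts Kronecker's theorem, because the exponential function is not rational.

### C. Distributed estimation

Let $T:U\to Y$ be bounded and linear, where $U=\bigoplus_iU_i$ and $Y=\bigoplus_iY_i$ have finite-dimensional summands. Agent $i$ measures $s_i(t)\in U_i$ and must estimate $(Ts(t))_i$. For example, $T$ may be a centralized least-squares estimator.

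Correct estimates form the subspace $\mathcal A_T:=\{(s,Ts):s\in U\}$. By Theorem V.1, making this subspace eISS requires $\Lambda(\mathcal A_T)<\infty$. This condition also suffices for tracking when the agents cannot alter $s$.

**Corollary VI.8.** Assume $\Lambda(\mathcal A_T)<\infty$. Put $N:=\sqrt{2+2\|T\|^2}$ and $\tau:=144N\Lambda(\mathcal A_T)$. There is a linear local protocol, driven at agent $i$ by $s_i$ alone, whose output $y$ satisfies
$$|y(t)-Ts(t)|\le2e^{-t/\tau}\big(|z(0)|+N|s(0)|\big)+2N\tau\sup_{[0,t]}|\dot s|$$
for all initial states and all continuously differentiable $s$.

*Proof.* Take $J,D,\kappa$ from the proof of Theorem V.1(a). Let $\pi_Up$ and $y$ be the $U$- and $Y$-parts of the physical component of $p$. Put
$$D_1p:=(Dp,\kappa\pi_Up),\qquad p^*(s):=J(s,Ts).$$
Then $|p^*(s)|\le N|s|$ and $D_1p^*(s)=(0,\kappa s)$. By (10), each $p$ is within $|Dp|/\kappa$ of some $p^*(s)$. Consequently
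$$|p|\le N|\pi_Up|+(N+1)|Dp|/\kappa\le3N|D_1p|/\kappa.$$
With $\kappa_1:=\kappa/(3N)$, use
$$\dot p=D_1^*q,\qquad\dot q=(0,\kappa s)-D_1p-\kappa_1q.$$
The new terms act within single agents, so the protocol is local. The error $(p-p^*(s),q)$ solves (4) for $D_1,\kappa_1$, with disturbance $(-p^*(\dot s),0)$. Lemma III.2 gives the claim. ∎

### D. Open networks

The error between an open multi-agent system and its infinite approximation is raised as an open problem in [1]. We bound it for the protocol of Theorem V.1(a), when a core of agents stays present and absent agents keep their states.

Let the presence of each agent depend measurably on time. Let $\chi(t)$ project onto the registers $q_i$ of present agents and the registers $q_e$ of edges with both endpoints present. The open network is
$$\dot{\tilde p}=D^*\chi\tilde q,\qquad\dot{\tilde q}=-\chi D\tilde p-\kappa\chi\tilde q.\tag{15}$$

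**Theorem VI.9.** Let $\tau=48\Lambda(\mathcal A)<\infty$, and let $\phi$ be the distance to a nonempty set of agents. Suppose that, for some $n\in\mathbb N$, all agents with $\phi(i)\le n$ are always present. Let $\tilde z$ solve (15) and let $z$ solve (4) with $w=0$, both starting from $z^0$. If
$$N_0:=\Big(\sum_\mu e^{2\phi(o(\mu))/\tau}|z^0_\mu|^2\Big)^{1/2}<\infty,$$
then
$$\sup_{t\ge0}|\tilde z(t)-z(t)|\le9\tau e^{-n/(3\tau)}N_0.$$

*Proof.* The system operator $A_\chi$ of (15) satisfies $\langle\zeta,A_\chi\zeta\rangle\le0$ for all $\zeta$. Hence
$$|\tilde z(t)-z(t)|\le\int_0^t|(A-A_\chi)z|\le\sqrt5\int_0^tb,\qquad b:=\big|\big((I-\chi)Dp,(I-\chi)q\big)\big|.$$
By Lemma III.2,
$$b(t)\le\sqrt3|z(t)|_{\hat{\mathcal A}}\le3e^{-t/\tau}N_0.$$

Let $\Omega$ multiply the registers of agent $i$ by $e^{\min(\phi(i),n)/\tau}$. Conjugation by $\Omega$ changes only the entries of $A$ and $D$ between different agents. It therefore changes these operators by at most $e^{1/\tau}-1\le2/\tau$ in norm. Since $\langle\zeta,A\zeta\rangle\le0$, we get $|\Omega z(t)|\le e^{2t/\tau}N_0$. Also $\|\Omega D\Omega^{-1}\|\le2$. Every register removed by $\chi$ has an owner with $\phi\ge n$, so
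$$b(t)\le2e^{(2t-n)/\tau}N_0.$$
Integrate the second bound over $[0,n/3]$ and the first over $[n/3,\infty)$. The resulting constant is $4\sqrt5<9$. ∎

For consensus, take $\phi=d(i_0,\cdot)$, bounded initial values and zero initial memory. Then $N_0<\infty$, because $\tau\ge2\lambda(\alpha)$ by Lemma VI.1.

## VII. Conclusions

In the $\ell^2$ setting, slow modulations are the only obstruction to robust distributed stabilization of a closed subspace. They determine the optimal time constant up to factors that depend only on the overshoot. For weighted average consensus, this gives the exact condition (13) and the optimal order of the rate on every connected, undirected, locally finite graph. Nonlinear target sets, directed graphs and norms other than $\ell^2$ are not covered.

## Appendix

### A. Proof of Lemma III.2

The undisturbed flow fixes $\ker D\times\{0\}$ and leaves its orthogonal complement invariant. So let $w=0$ and $p\perp\ker D$. Let $S:=\kappa D^+$, where $D^+$ is the Moore–Penrose inverse. Then $\|S\|\le1$, $SDp=\kappa p$ and $\|DS\|\le\kappa$.

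The function $V:=|p|^2+|q|^2+\langle p,Sq\rangle$ satisfies $\frac12|z|^2\le V\le\frac32|z|^2$. Along solutions,
$$\dot V=-2\kappa|q|^2+\langle q,DSq\rangle-\kappa|p|^2-\kappa\langle p,Sq\rangle\le-\tfrac\kappa2|z|^2\le-\tfrac\kappa3V.$$
Thus $|z(t)|\le\sqrt3e^{-\kappa t/6}|z(0)|$. Variation of constants gives (3). ∎

### B. Proof of Corollary V.3

Assume $\Lambda(\mathcal A)<\infty$, and take $J,D,\kappa$ from the proof of Theorem V.1(a). The self-adjoint operator $B(p,q):=(D^*q,Dp)$ has no spectrum in $(-\kappa,\kappa)\setminus\{0\}$. Let $W$ be $K$-slow with $K=12/\kappa=96\Lambda(\mathcal A)$. The entries of $B$ between different agents pair up registers with unit gain, so (5) gives
$$|(WB-BW)v|\le K^{-1}|Wv|.\tag{16}$$

Complexify the spaces. If $|\omega|=\kappa/2$ and $v=(B-\omega)^{-1}u$, then
$$\tfrac\kappa2|Wv|\le|(B-\omega)Wv|\le|Wu|+K^{-1}|Wv|.$$
Hence $|Wv|\le4|Wu|/\kappa$. The mean of the resolvent over this circle is $B^+$, so $|WB^+u|\le4|Wu|/\kappa$.

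Let $b\in(\mathcal A^\perp)^m$, and let $u$ be $b$ extended by zero memory. Then $u\perp\ker B$, so $u=Bv$ for $v=B^+u$. For $c\in\mathcal A^k$ we have $B(Jc,0)=0$. By (16),
$$|\langle c,Wb\rangle|=|\langle(Jc,0),(WB-BW)v\rangle|\le\frac{4\sqrt2}{\kappa K}|c||Wb|\le\tfrac12|c||Wb|.$$
This is (6) for $\mathcal A^\perp$. ∎

### C. Proof of Lemma VI.1

Write $\mathbb E$ and $\operatorname{Var}$ for the mean and total variance under $\alpha$. For $a^n=\xi_n\sqrt\alpha$, put $H_i=W_i\xi$. Then (6) says precisely that
$$\operatorname{Var}H\le\tfrac14\mathbb E|H|^2\tag{17}$$
for all finitely valued $H:\mathcal V\to\mathbb R^k$ with $|H_i-H_j|\le|H_i|/K$ for adjacent $i,j$. For positive scalar $H$, this is a reverse Hölder inequality of the type studied in [22].

*Upper bound.* Let $\lambda=\lambda(\alpha)<\infty$ and $K=68\lambda$. Inequality (12) holds at $\lambda$ by monotone convergence. By connectedness, we may assume that $\rho_i:=|H_i|>0$ for all $i$.

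The maps $\log\rho$ and $H/\rho$ are $K^{-1}$-Lipschitz. For the second, use
$$\Big|\frac{H_i}{\rho_i}-\frac{H_j}{\rho_j}\Big|\le\frac{|H_i-H_j|}{\sqrt{\rho_i\rho_j}}.$$
Hence $F:=\frac K2(\log\rho,H/\rho)$ is 1-Lipschitz. Put $u_{ij}:=|F_i-F_j|/\lambda$ and $\eta:=1/34$. For all $i,j$,
$$|H_j-H_i|\le\rho_i(e^{\eta u_{ij}}-1)+\rho_i\eta u_{ij}\le2\rho_i(e^{\eta u_{ij}}-1)\le4\eta\rho_ie^{u_{ij}/2},$$
where the last step uses convexity. By Markov's inequality, some $i$ satisfies both $\rho_i^2\le3\mathbb E\rho^2$ and $\sum_j\alpha_je^{u_{ij}}\le6$. For this $i$,
$$\operatorname{Var}H\le\sum_j\alpha_j|H_j-H_i|^2\le288\eta^2\,\mathbb E\rho^2\le\tfrac14\mathbb E\rho^2.$$

*Lower bound.* Let $K=2\Lambda(\mathcal A_\alpha)<\infty$, and let $F$ be 1-Lipschitz and finitely valued. Applying (17) to $(F-\mathbb EF,K)$ gives $\operatorname{Var}F\le K^2/3$. So $g:=|F-\mathbb EF|$ exceeds $2K$ with probability at most $1/12$.

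Next apply (17) to $H=e^{g/(2K)}$, which is admissible because $e^{1/(2K)}-1\le1/K$. With the Cauchy–Schwarz inequality,
$$\tfrac{\sqrt3}2(\mathbb EH^2)^{1/2}\le\mathbb EH\le e+(\mathbb EH^2/12)^{1/2}.$$
Thus $\mathbb Ee^{g/K}\le3e^2<2^5$, and so $\sum_{i,j}\alpha_i\alpha_je^{|F_i-F_j|/K}\le2^{10}$. Jensen's inequality gives (12) with $\lambda=10K$.

For a general 1-Lipschitz $F$, project it onto the ball of radius $n$ and multiply by $(1-1/n)(1-d(i_0,\cdot)/n^2)_+$. The resulting maps are 1-Lipschitz, finitely supported, and converge pointwise to $F$. Fatou's lemma completes the proof. ∎

### D. Proof of Lemma VI.5

*Item 1.* Fix $i,j$, and let $\phi:=\min\{d(j,\cdot),d(i,j)\}$. For $|\theta|\le1/(4\Lambda(\mathcal A))$, the scalar modulation $e^{\theta\phi}$ is $2\Lambda(\mathcal A)$-slow. Let $\Pi_\theta$ be the orthogonal projection onto $e^{\theta\phi}\mathcal A$. It is norm-continuous in $\theta$, and (6) gives $\|(I-\Pi)\Pi_\theta\|\le\frac12$.

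Orthogonal projections with $\|P-Q\|<1$ satisfy $\|P-Q\|=\|(I-P)Q\|$ [23, Thm. I.6.34]. By continuity from $\theta=0$, we obtain $\|\Pi-\Pi_\theta\|\le\frac12$ on the whole interval.

So vectors in $e^{\theta\phi}\mathcal A$ make an angle of at most $30^\circ$ with $\mathcal A$. Likewise, vectors in $e^{\theta\phi}\mathcal A^\perp=\ker\Pi_{-\theta}$ make an angle of at most $30^\circ$ with $\mathcal A^\perp$. The range and kernel of the idempotent $e^{\theta\phi}\Pi e^{-\theta\phi}$ are therefore at least $30^\circ$ apart, and its norm is at most $2$. Its $(i,j)$ block is $e^{\theta d(i,j)}\Pi_{ij}$, which proves the claim.

*Item 2.* Iterating (5) along a shortest path gives
$$|(W_i-W_j)\xi|\le(e^{d(i,j)/K}-1)|W_j\xi|.$$
For $a\in\mathcal A^m$, the $i$th block of $Wa-\Pi Wa$ equals $\sum_j\Pi_{ij}(W_i-W_j)a_j$. Since $\|\Pi_{ij}\|=\|\Pi_{ji}\|$, the Schur test gives (6). ∎
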